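# A nonlinear Carleson theorem for Fourier–Walsh approximations in smooth, strongly convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integral functional is minimized over the Walsh polynomials with $k$ terms. Suppose that the integrand is strongly convex and has a Lipschitz gradient, uniformly in time, and that the exact minimizer is square integrable. Then the approximate minimizers converge almost everywhere as $k\to\infty$. Only measurability in time is needed. Maximal and variation inequalities are proved in $L^p$, for an explicit interval of $p$ whose upper end cannot be raised. The convergence extends to control-affine optimal control with terminal constraints and no control bounds, under a surjectivity condition and local strong convexity of the Lagrangian. It can fail under a pointwise constraint: nonnegative weighted least squares approximations may diverge on a set of positive measure, for a weight arbitrarily close to 1.

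## 1. Introduction

A minimum over a function space is usually computed by restricting the variable to a finite-dimensional space. Craven [5] used the step-functions obtained by truncating a Fourier–Walsh series, and asked which properties of a problem make the computed minima converge. His results concern convergence in norm. They leave open whether the value computed at a given time, such as the value of a control, settles down as terms are added.

For example, let $x_k$ minimize $\int_0^1 a(t)(x(t)-f(t))^2dt$ over the span of the first $k$ Walsh functions, where $1\le a\le 2$ and $f\in L^2$. Convergence in norm is immediate. Convergence almost everywhere along $k=2^j$ follows from the martingale theorem; see [1] for a nonlinear version.

The whole sequence is harder. If $a$ is constant, its convergence almost everywhere is Billard's analogue [2] of Carleson's theorem [4], extended to $L^p$ by Sjölin [14]. If $a$ varies, then $x_k$ is a partial sum in a different orthogonal system, and general orthogonal series can diverge [13]. If the integrand is not quadratic, then $x_k$ does not even depend linearly on the data.

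Theorem 1 proves convergence almost everywhere for every integrand that is uniformly strongly convex, has a uniformly Lipschitz gradient, and has its minimizer in $L^2$. Theorem 2 admits finitely many constraints and control-affine dynamics, under the hypotheses (C1)–(C3) below. Theorem 3 shows that the constraint $x(t)\ge0$ can destroy the convergence, already in the example above.

The closest nonlinear result that we know is the theorem of Muscalu, Tao and Thiele [11], for a Cantor group model of the scattering transform. For linear partial sums, variation inequalities are proved in [12] and [6]. The weights in [6] enter the norm, and leave the partial sums unchanged. These results do not cover the example above.

The organization by tiles and trees follows [15], [8] and [11]. Here orthogonality is replaced by the decrease of local minimum values, and the boundedness of Walsh functions by a higher integrability estimate in the manner of Meyers [10].

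## 2. Truncated problems

For $t\in[0,1)$ and $j\ge0$, let $\varepsilon_j(t)$ be $1$ or $-1$ according as binary digit $j+1$ of $t$ is $0$ or $1$. For $k=\sum k_j2^j$, let $w_k:=\prod\varepsilon_j^{k_j}$ (Paley's order). Let $V_k$ be the space of combinations of $w_0,\dots,w_{k-1}$ with coefficients in $\mathbf R^d$, and let $S_k$ be the orthogonal projection onto $V_k$.

A dyadic interval $I$ has *level* $j$ if $|I|=2^{-j}$, and $E_j$ denotes averaging over such intervals. An integer $k$ *fits* $I$ if $k|I|$ is an integer. Write $\|z\|_{q,I}:=(|I|^{-1}\int_I|z|^q)^{1/q}$. Two standard facts follow from the definition of $w_k$.

**(W1)** If $k$ fits $I$, of level $j$, then $S_k$ commutes with multiplication by $1_I$, and $(S_{k+2^j}-S_k)z=w_kE_j(w_kz)$.

**(W2)** For every $k$, $\;w_kS_k(w_kz)=\sum_jk_j(E_{j+1}-E_j)z$.

The hypothesis on the integrand is as follows.

**(H)** The function $h(x,t)$ is measurable in $t$ and differentiable in $x\in\mathbf R^d$, with $h(0,t)=0$. For constants $0<\alpha\le\beta$, both $h-\frac\alpha2|x|^2$ and $\frac\beta2|x|^2-h$ are convex in $x$. Also $g:=-\nabla h(0,\cdot)$ is integrable.

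Let $\bar x(t)$ minimize $h(\cdot,t)$; then $\alpha|\bar x|\le|g|\le\beta|\bar x|$. Denote by $x_k$ the solution of
$$\text{Minimize }\int_0^1h(x(t),t)\,dt\ \text{ subject to } x\in V_k. \tag{$P_k$}$$
Thus $S_k\nabla h(x_k)=0$, where the argument $t$ is suppressed. If $k$ fits $I$, then (W1) shows that $x_k$ also minimizes $\int_Ih$ over $V_k$. Whenever $y$ minimizes $\int_Ih$ over a linear space of step-functions containing $y'$,
$$\frac\alpha2\int_I|y'-y|^2\le\int_I[h(y')-h(y)]\le\frac\beta2\int_I|y'-y|^2. \tag{1}$$

Define
$$p_-:=\frac{2\beta}{\alpha+\beta},\qquad p_+:=\frac{2\sqrt\beta}{\sqrt\beta-\sqrt\alpha},$$
so that $1\le p_-<2<p_+\le\infty$. Multiplying $h$ by a constant, assume that $\alpha\beta=1$. Fix $r\in(2,p_+)$, with conjugate exponent $r'$. In Sections 2–4, constants $C$ depend only on $\beta/\alpha$ and the exponents.

Burkholder's theorem [3] states that changing the signs of the differences of a Hilbert space valued martingale multiplies its $L^q$ norm by at most $\max(q,q')-1$, for $1<q<\infty$. By (W2), $1-2S_k$ therefore has norm at most $r-1$ on $L^r$ and on $L^{r'}$.

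**LEMMA 1.** *Let $k$ fit $I$, and let $q\in\{r,r'\}$. For bounded functions $x,y$, put $z:=x-y$ and $\zeta:=\nabla h(x)-\nabla h(y)$. Then*
$$\|z\|_{q,I}\le C\|(1-S_k)z\|_{q,I}+C\|S_k\zeta\|_{q,I}.$$

PROOF. The two convexity conditions give the standard inequality $(\alpha+\beta)z\cdot\zeta\ge\alpha\beta|z|^2+|\zeta|^2$. Hence $|\zeta-z|\le\kappa|\zeta+z|$, where $\kappa:=1/(p_+-1)$. Also
$$\zeta+z=(1-2S_k)(\zeta-z)+2S_k\zeta+2(1-S_k)z.$$
The first term on the right has norm at most $(r-1)\kappa\|\zeta+z\|_{q,I}$, and $(r-1)\kappa<1$. Absorb this term, and use $|z|\le|\zeta+z|$. ∎

A tilde will refer to a perturbed integrand $\tilde h:=h+b(t)\cdot x$, with $b$ integrable.

**LEMMA 2.** *Let $k$ fit $I$.*

(a) *If $k\le n,n'\le k+|I|^{-1}$, then $\|x_n-x_{n'}\|_{r,I}\le C\|x_n-x_{n'}\|_{1,I}$.*

(b) *For $q\in\{r,r'\}$, $\;\|x_k-\tilde x_k\|_{q,I}\le C\|b\|_{q,I}$.*

PROOF. Apply Lemma 1. In (a), $S_k\zeta=0$, and $|(1-S_k)z|\le\|z\|_{1,I}$ on $I$ by (W1). In (b), $(1-S_k)z=0$ and $S_k\zeta=S_kb$. ∎

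A *tile* is a dyadic rectangle $I\times\omega\subset[0,1)\times[0,\infty)$ of area 1, and a *bitile* is one of area 2. For a bitile $R=I_R\times[k,k+2s)$, define
$$m(R):=\|x_{k+s}-x_k\|_{2,I_R}+\|x_{k+2s}-x_{k+s}\|_{2,I_R}.$$
By both parts of Lemma 2,
$$m(R)\le C\big(\tilde m(R)+\|b\|_{r',I_R}\big). \tag{2}$$

**LEMMA 3.** *For any finite family of disjoint bitiles, $\sum|I_R|\,m(R)^2\le C\|g\|_2^2$.*

PROOF. The function $e(I\times[k,k')):=\int_I[h(x_k)-h(x_{k'})]$ is additive on rectangles. By (1), it is nonnegative on tiles, and $|I_R|m(R)^2\le Ce(R)$.

If disjoint tiles $P$ lie in a dyadic rectangle $Q$ of area at least 1, then $\sum e(P)\le e(Q)$. This is clear for area 1. For larger area, the family cannot contain both a tile of the full width of $Q$ and a tile of its full height, since these would meet. So one of the two bisections of $Q$ cuts no tile of the family, and induction applies.

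Split each bitile into two tiles, and take $Q=[0,1)\times[0,2^N)$ with $N$ large. Since $x_0=0$ and $h\ge-|g|^2/(2\alpha)$, we have $e(Q)\le\|g\|_2^2/(2\alpha)$. ∎

## 3. Variation along a tree

For a sequence $(z_k)$, define
$$\operatorname{var}_r(z_k):=\sup_{n_0<n_1<\cdots}\Big(\sum_i|z_{n_{i+1}}-z_{n_i}|^r\Big)^{1/r}.$$
For an integer $\xi\ge0$, put $\xi_j^-:=2^j\lfloor\xi/2^j\rfloor$ and $\xi_j^+:=\xi_j^-+2^j$. Let $R_j(t,\xi)$ be the bitile containing $(t,\xi)$ whose time interval has level $j$. Its frequency interval is $[\xi_{j+1}^-,\xi_{j+1}^+)$.

A *stopping time* on a dyadic interval is given by a finite dyadic partition. Its value at $t$ is the level of the member containing $t$. The next proof selects jumps by stopping times, as in Lépingle [9].

**LEMMA 4.** *Let $I_0$ have level $j_0$, and let $\tau>j_0$ be a stopping time on $I_0$. Let $\sigma>0$, and assume that $m(R_j(t,\xi))\le\sigma$ for $j_0\le j<\tau(t)$. Put $\Lambda(t):=\{\xi_j^\pm:j_0\le j\le\tau(t)\}$.*

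(a) *The function $G(t):=\operatorname{var}_r(x_k(t):k\in\Lambda(t))$ satisfies $\int_{I_0}G^r\le C\sigma^r|I_0|$.*

(b) *Let $0<\delta\le\sigma$. Let $D$ be a linear map of norm at most 2, with $\|Dx_k\|_{r,I}\le\delta$ whenever $k$ fits $I$. Then*
$$\int_{I_0}\max_{k\in\Lambda(t)}|Dx_k(t)|^r\,dt\le C\delta^{r-2}\sigma^2|I_0|.$$

PROOF. Put $y_j^\pm:=x_{\xi_j^\pm}$. By Lemma 2(a), $\|y_{j_0}^+-y_{j_0}^-\|_{r,I_0}\le C\sigma$. Hence the two sequences $y=y^-$ and $y=y^+$ may be treated separately. Call a dyadic $I\subset I_0$ of level $j$ a *node* if $\tau\ge j$ on $I$, and then write $y_I:=y_j$.

Let $\nu\le\tau$ be a stopping time on a node $I$. Let $W_\nu^\pm$ consist of the functions on $I$ which, on each member of its partition, agree with an element of $V_{\xi_\nu^\pm}$. Then $y_\nu^\pm$ minimizes $\int_Ih$ over $W_\nu^\pm$. By (W1), $\nu\le\nu'$ implies
$$W_{\nu'}^-\subset W_\nu^-\subset W_\nu^+\subset W_{\nu'}^+.$$
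On each member $J$ of the partition for $\tau$, the hypothesis at the parent of $J$ gives $\|y_\tau^+-y_\tau^-\|_{2,J}\le\sqrt2\sigma$. So, by (1), the minima over all these spaces lie in an interval of length $\beta\sigma^2|I|$. Applying (1) again and telescoping,
$$\sum_i\int_I|y_{\nu_{i+1}}-y_{\nu_i}|^2\le C_1\sigma^2|I|\qquad(\nu_0\le\nu_1\le\dots\le\tau), \tag{3}$$
where $C_1:=2\beta/\alpha$. For nodes $J\subset I$, Lemma 2(a) gives
$$\|y_I-y_J\|_{r,J}\le C\|y_I-y_J\|_{2,J}. \tag{4}$$

Let $\delta_n:=2^{-n}(2C_1)^{1/2}\sigma$. Construct a family $\mathcal N_n$ of nodes by generations, starting from $I_0$. The successors of $I$ are the maximal nodes $J\subset I$ with $\|y_I-y_J\|_{2,J}>\delta_n$. Each generation defines a stopping time, taken equal to $\tau$ outside its intervals. From (3),
$$\sum_{J\in\mathcal N_n}|J|\le2\cdot4^n|I_0|. \tag{5}$$
For a node $J$, let $\pi_nJ$ be the smallest member of $\mathcal N_n$ containing it. Then $\|y_J-y_{\pi_nJ}\|_{2,J}\le\delta_n$.

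There are finitely many nodes. So, for large $M$, $y_J=y_{\pi_MJ}$ on every node $J$. Put $J_M:=\pi_MJ$, and $J_n:=\pi_nJ_{n+1}$ for $n<M$. Then, on $J$,
$$y_J=y_{J_n}+\sum_{i=n}^{M-1}(y_{J_{i+1}}-y_{\pi_iJ_{i+1}}). \tag{6}$$
As $J$ runs through the nodes containing a fixed $t$, each $J_i$ moves monotonically. Hence the $r$-variation and the maximum modulus of term $i$ of the sum are at most $2H_i(t)$, where
$$H_i^r:=\sum_{J\in\mathcal N_{i+1}}|y_J-y_{\pi_iJ}|^r1_J.$$
From (4) and (5),
$$\|H_i\|_r\le C\sigma2^{-i(1-2/r)}|I_0|^{1/r}. \tag{7}$$
These bounds are summable, since $r>2$.

For (a), take $n=0$ in (6). It remains to estimate the variation of $y_{J_0}$. By (3), the successors of $I\in\mathcal N_0$ cover at most half of $I$. Thus generation $i$ has measure at most $2^{-i}|I_0|$.

Let $J$ be a successor of $I$, with dyadic parent $J'$. Then $\|y_I-y_{J'}\|_{2,J'}\le\delta_0$ by maximality, and $\|y_{J'}-y_J\|_{2,J'}\le\delta_0$ by (3). So (4) gives $\|y_I-y_J\|_{r,J}\le C\sigma$. The sum of the moduli of the increments of $y_{J_0}$ therefore has $L^r$ norm at most $C\sigma\sum_i(2^{-i}|I_0|)^{1/r}$. This proves (a).

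For (b), choose $n$ with $2^{-n}\sigma\le\delta<2^{1-n}\sigma$, and take $M\ge n$. By (5),
$$\sum_{J\in\mathcal N_n}\int_J|Dy_J|^r\le2\delta^r4^n|I_0|\le C\delta^{r-2}\sigma^2|I_0|.$$
By (7), $\|\sum_{i\ge n}H_i\|_r^r$ has the same bound. Now use (6). ∎

## 4. Unconstrained minimum

Fix $N$, and consider only integers $k<2^N$ and bitiles inside $[0,1)\times[0,2^N)$. Write $I\times\omega\le I'\times\omega'$ when $I\subset I'$ and $\omega\supset\omega'$. Bitiles which meet are comparable, so the maximal members of any family are disjoint.

Let $\mathcal B_0\subset\mathcal B_1\subset\cdots$ be families of bitiles, each containing all bitiles below any of its members. Assume that
$$m(R)\le\sigma_n\quad(R\notin\mathcal B_n),\qquad\text{where }0<\sigma_n\to0.$$
Let $\tau_n(t,k)$ be the least $j$ with $R_j(t,k)\in\mathcal B_n$, or $N$ if there is none.

For a maximal member $T=I_T\times\omega_T$ of $\mathcal B_{n+1}$, put $\xi_T:=\min\omega_T$. Let $\mathcal T_n$ consist of those maximal members which are not in $\mathcal B_n$. For $T\in\mathcal T_n$, Lemma 4 applies on $I_T$, with $\xi=\xi_T$, $\tau=\tau_n(\cdot,\xi_T)$ and $\sigma=\sigma_n$. Denote the resulting $\Lambda$ and $G$ by $\Lambda_T$ and $G_T$.

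**LEMMA 5.** *Let $t$ lie in no time interval of $\mathcal B_0$. Then $x_k(t)=\sum_{n\ge0}F_n(k,t)$, where*
$$\operatorname{var}_r(F_n(\cdot,t))^r\le C\sum_{T\in\mathcal T_n,\ t\in I_T}G_T(t)^r.$$
*Each nonzero $F_n(k,t)$ is a difference of two values $x_i(t)$ with $i\in\Lambda_T(t)$, for one such $T$.*

PROOF. Put $k(n):=k^-_{\tau_n(t,k)}$ and $F_n:=x_{k(n+1)}-x_{k(n)}$. The function $\tau_n(t,\cdot)$ is constant on $[k^-_{\tau_n},k^+_{\tau_n})$. So these intervals form a partition, and $k(n)$ is nondecreasing in $k$.

Here $k(0)=0$. For large $n$, every bitile outside $\mathcal B_n$ has $m(R)=0$. Then $x_{k_j^-}(t)=x_{k_{j+1}^-}(t)$ for $j<\tau_n(t,k)$, so $x_{k(n)}(t)=x_k(t)$. This proves the expansion.

Fix $n$, and consider the maximal members $T$ of $\mathcal B_{n+1}$ with $t\in I_T$. If there are none, then $F_n=0$. Otherwise their frequency intervals are disjoint. Let $j:=\tau_{n+1}(t,k)$. The frequency interval $\omega(k)$ of $R_j(t,k)$ is the smallest dyadic interval containing $k$ and some $\omega_T$. It contains $\omega_T$ whenever it contains $\xi_T$.

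Assign $k$ to the nearest $\xi_T\le k$ if this exists and lies in $\omega(k)$, and otherwise to the nearest $\xi_T>k$. In either case $\omega_T\subset\omega(k)$. If $k'$ is assigned to $\xi_T$ and $k'<k<\xi_T$, then $\omega(k)\subset\omega(k')$, so $k$ is also assigned to $\xi_T$. Hence the integers assigned to each $T$ form an interval.

For these integers, $R_i(t,k)=R_i(t,\xi_T)$ when $i\ge j$. With $\xi:=\xi_T$ and $\tau:=\tau_n(t,\xi)$, it follows that $\tau_n(t,k)=\max(j,\tau)$. So $F_n(k,t)=0$ unless $j<\tau$, that is, unless $T\in\mathcal T_n$ and $k\in[\xi_\tau^-,\xi_\tau^+)$. In that case
$$k(n)=\xi_\tau^-,\qquad k(n+1)\in\{\xi_{j+1}^-,\xi_j^-,\xi_j^+\}\subset\Lambda_T(t).$$

Thus $F_n(\cdot,t)$ is supported on disjoint intervals, one for each $T$, on which its variation and its modulus are at most $G_T(t)$. In a sum defining the variation, at most two increments have exactly one end in any given interval. The estimate follows. ∎

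**THEOREM 1.** *Assume* (H), *and let $x_k$ solve $(P_k)$.*

(a) *If $2<r<p_+$ and $r^2/(r^2-2r+2)<p<r$, then $\|\operatorname{var}_r(x_k)\|_p\le C\|\bar x\|_p$.*

(b) *If $p_-<p<p_+$ and $\bar x\in L^p$, then*
$$\big\|\sup_k|x_k|\big\|_p\le C\|\bar x\|_p,\qquad x_k(t)\to\bar x(t)\ \text{ for almost every } t.$$

(c) *If $p_+<p<\infty$, then even $\|x_k\|_p\le C\|\bar x\|_p$ holds with no constant depending only on $\alpha,\beta,p$.*

*The value $p=2$ is always allowed in* (a) *and* (b). *The constants depend only on $\beta/\alpha$ and the exponents.*

PROOF. (a) The restriction on $p$ allows a choice of $\theta>0$ with
$$\theta(p-r')>r',\qquad\gamma:=\max\{p-2,\ \theta(2-p)\}<r-2.$$
Fix $0<\epsilon<r-2-\gamma$. For $\lambda>0$ and $n\ge0$, put
$$g_n:=g1_{\{2^{-n}\lambda<|g|\le2^{\theta n}\lambda\}},\qquad g_n^*:=g1_{\{|g|>2^{\theta n}\lambda\}}.$$
Let $\Omega$ be the union of the dyadic $I$ with $\|g_n^*\|_{r',I}>2^{-n}\lambda$ for some $n$. Taking maximal intervals for each $n$ gives
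$$|\Omega|\le\sum_n(2^n/\lambda)^{r'}\|g_n^*\|_{r'}^{r'}.$$

Apply (2) with $b=g-g_n$, so that $\tilde g=g_n$. It gives $m(R)\le C_0(\tilde m(R)+2^{-n}\lambda)$ when $I_R\not\subset\Omega$. Put $\sigma_n:=2C_02^{-n}\lambda$. Let $\mathcal B_n$ consist of all bitiles $R'\le R$, for some $R$ with $m(R)>\sigma_n$.

Since $g_0=0$, the time intervals of $\mathcal B_0$ lie in $\Omega$. A maximal member $T$ of $\mathcal B_n$ with $I_T\not\subset\Omega$ has $\tilde m(T)>2^{-n}\lambda$. By Lemma 3, the total length of these $I_T$ is at most $C\sigma_n^{-2}\|g_n\|_2^2$. Lemmas 4(a) and 5 now give
$$\int_{\Omega^c}\operatorname{var}_r(F_n)^r\le C\sigma_n^{r-2}\|g_{n+1}\|_2^2.$$
Apply Chebyshev's inequality at height $2^{-n\epsilon/r}\lambda$, sum over $n$, and let $N\to\infty$. The result is
$$|\{\operatorname{var}_r(x_k)>C\lambda\}|\le\sum_{n\ge0}(2^n/\lambda)^{r'}\|g_n^*\|_{r'}^{r'}+C\lambda^{-2}\sum_{n\ge1}2^{-n(r-2-\epsilon)}\|g_n\|_2^2.$$
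Multiply by $\lambda^{p-1}$ and integrate. By Fubini's theorem, the right side gives at most
$$C\|g\|_p^p\sum_{n\ge0}\Big(2^{n(r'-\theta(p-r'))}+n\,2^{-n(r-2-\epsilon-\gamma)}\Big).$$
The series converges, and $|g|\le\beta|\bar x|$.

(b) As $r\uparrow p_+$, the lower bound for $p$ in (a) tends to $p_-$. Since $x_0=0$, the maximal inequality follows. Apply it to the integrand $h(x+y,t)-h(y,t)$, with $y:=E_j\bar x$. For $k\ge2^j$ its minimizers are $x_k-y$. Hence
$$\big\|\sup_{k\ge2^j}|x_k-\bar x|\big\|_p\le C\|\bar x-E_j\bar x\|_p\to0.$$

(c) This is a dyadic form of the staircase laminates in [7]. Since $\alpha\beta=1$, we have $p_+=2/(1-\alpha)$. Let $\theta>0$ be a small dyadic rational, and put $s:=1/(1-\theta(1-\alpha))$.

Construct dyadic martingales $(c,\lambda)$, starting at $(1,1)$. From $(z,z)$, first let $c$ move to $\alpha sz$ with probability $\theta$, in which case both stop, and otherwise to $sz$. Then let $\lambda$ move in the same way, using later digits. Make $n$ such rounds.

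The final values satisfy $a:=\lambda/c\in[\alpha,\beta]$. Let $l$ have digit 1 exactly at the places reserved for moves of $c$. By (W2), $w_lc\in V_{l+1}$ and $S_{l+1}(aw_lc)=w_l$. Thus $x_{l+1}=w_lc$ for the integrand $\frac12ax^2-w_lx$. Here $|\bar x|\le1/\alpha$, whereas $\|c\|_p^p\ge(s^p(1-\theta)^2)^n$. This tends to infinity if $p(1-\alpha)>2$ and $\theta$ is small. ∎

REMARKS. When $\alpha=\beta$, part (b) is the theorem of Billard and Sjölin, for $1<p<\infty$.

For a measurable weight $a$ bounded above and away from zero, orthonormalize the Walsh functions in $L^2(a\,dt)$. Part (b) shows that every series in the resulting system with square summable coefficients converges almost everywhere.

We do not claim that $p_-$ is best possible. The proof uses the exact localization (W1), and does not cover trigonometric polynomials.

## 5. Constrained minimum and optimal control

Lagrange multipliers and costates add to $h$ a linear term which depends on $k$. The following estimate controls its effect.

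**LEMMA 6.** *There are $\epsilon>0$ and $C$, depending only on $\beta/\alpha$, with the following property. If $0<\delta\le\frac12$, $\|g\|_2\le\delta$ and $\|b\|_\infty\le\delta$, then*
$$|\{\sup_k|x_k-\tilde x_k|>\delta^\epsilon\}|\le C\delta^{2+\epsilon}.$$

PROOF. Apply Sections 2–4 to the integrand $h(x,t)+\tilde h(\tilde x,t)$ on $\mathbf R^{2d}$, with $D(x,\tilde x):=x-\tilde x$. Take $\sigma_n:=2^{-n}/\delta$, and generate $\mathcal B_n$ by the bitiles with $m(R)>\sigma_n$.

By Lemma 3, the time intervals of $\mathcal B_0$ cover a set $\Omega$ of measure at most $C\delta^4$, and $\sum_{T\in\mathcal T_n}|I_T|\le C\delta^2\sigma_n^{-2}$. By Lemma 2(b), the hypothesis on $D$ in Lemma 4(b) holds with bound $C\delta$. Use that part when $\sigma_n\ge C\delta$, and part (a) otherwise. Then Lemma 5 gives
$$\int_{\Omega^c}\max_k|DF_n(k,t)|^r\,dt\le C\min(\sigma_n,\delta)^{r-2}\delta^2.$$
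Summing over $n$, the $L^r(\Omega^c)$ norm of $\max_{k<2^N}|x_k-\tilde x_k|$ is at most $C\delta\log(1/\delta)$. Choose $0<\epsilon<1$ with $r(1-\epsilon)>2+\epsilon$. Apply Chebyshev's inequality, and let $N\to\infty$. ∎

Let $h$ satisfy (H) with $g\in L^2$, and let $K\subset\mathbf R^m$ be closed and convex. Consider the problem
$$\text{Minimize}_{u\in L^2}\ J(u):=\int_0^1h(u(t),t)\,dt+\varphi(u)\ \text{ subject to }\psi(u)\in K. \tag{CP}$$
Put $L(u,\mu):=J(u)+\mu\cdot\psi(u)$. Let $\bar u$ be feasible, with $\nabla_uL(\bar u,\bar\mu)=0$ for some $\bar\mu$ in the normal cone to $K$ at $\psi(\bar u)$. Consider the following hypotheses, on a closed ball $B\subset L^2$ with centre $\bar u$.

**(C1)** The functionals $\varphi$ and $\psi_i$ are Fréchet differentiable, and their gradients are Lipschitz maps from $B$ into $L^\infty$.

**(C2)** The derivative $\psi'(\bar u)$ is surjective.

**(C3)** The function $L(\cdot,\bar\mu)$ is strongly convex on $B$.

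**THEOREM 2.** *Assume* (C1)–(C3). *For all large $k$, problem* (CP) *restricted to $V_k\cap B$ has a unique minimum point $u_k$. Moreover $u_k\to\bar u$ in $L^2$ and almost everywhere.*

PROOF. By (C2), $\psi'(\bar u)$ is invertible on some $m$-dimensional space $Z$ of Walsh polynomials. The implicit function theorem gives $z_k\to0$ in $Z$ with $\psi(S_k\bar u+z_k)=\psi(\bar u)$. So minimum points $u_k$ exist for large $k$, and $\limsup J(u_k)\le J(\bar u)$.

By (C3) and the normal cone condition, $J(u)-J(\bar u)\ge c\|u-\bar u\|_2^2$ for feasible $u\in B$, with $c>0$. Hence $u_k\to\bar u$ in $L^2$.

For large $k$ there are therefore multipliers $\mu_k$, normal to $K$ at $\psi(u_k)$, with $S_k\nabla_uL(u_k,\mu_k)=0$. Include $k=\infty$, with $u_\infty:=\bar u$ and $\mu_\infty:=\bar\mu$. Testing on $Z$ shows that $|\mu_k-\mu_{k'}|\le C\|u_k-u_{k'}\|_2$. By (C1) and (C3), the functions $L(\cdot,\mu_{k'})$ are thus uniformly strongly convex on $B$ for large $k'$. Consequently, with a smaller $c$,
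$$J(u_k)-J(u_{k'})\ge c\|u_k-u_{k'}\|_2^2\qquad(k\le k').$$
The same argument proves uniqueness.

Put $b_k:=\nabla\varphi(u_k)+\mu_k\cdot\nabla\psi(u_k)$. Then $u_k$ solves $(P_k)$ for the integrand $h+b_k\cdot x$. With $s_k:=C(J(u_k)-J(\bar u))\downarrow0$,
$$\|u_k-u_{k'}\|_2^2+\|b_k-b_{k'}\|_\infty^2\le s_k-s_{k'}\qquad(k\le k'\le\infty). \tag{8}$$

Divide the indices into *blocks of order $n$*, on which $\lfloor4^ns_k\rfloor$ is constant. There are at most $C4^n$ of them. Let $k[n]$ be the largest index, possibly $\infty$, in the block containing $k$. Let $X_k^n$ solve $(P_k)$ for $h+b_{k[n]}\cdot x$.

For fixed $k$, $X_k^n\to u_k$ in the finite-dimensional space $V_k$, by (8) and Lemma 2(b). For fixed $n$, eventually $k[n]=\infty$, so $X_k^n\to\bar u$ almost everywhere by Theorem 1. It therefore suffices to prove that
$$\sum_n\sup_k|X_k^{n+1}-X_k^n|<\infty\quad\text{almost everywhere}. \tag{9}$$

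Take a block $[k',k'']$ of order $n+1$. The function $\nabla h(u_{k''})+b_{k''}$ is orthogonal to $V_k$ throughout the block. So there $X_k^{n+1}-u_{k'}$ solves $(P_k)$ for
$$h(u_{k'}+x,t)-h(u_{k'},t)-\nabla h(u_{k''},t)\cdot x.$$
By (8), the gradient of this integrand at $0$ has $L^2$ norm at most $C2^{-n}$. The functions $X_k^n-u_{k'}$ correspond to one linear perturbation of it, with $\|b\|_\infty\le2^{-n}$.

Apply Lemma 6 and sum over the blocks. For large $n$, term $n$ of (9) is then at most $C2^{-n\epsilon}$, outside a set of measure $C2^{-n\epsilon}$. The Borel–Cantelli lemma gives (9). ∎

REMARKS. Theorem 2 applies to the optimal control problem
$$\text{Minimize }\int_0^1h(u(t),t)\,dt+\Phi(y(1))$$
subject to
$$y(0)=y_0,\qquad\dot y=f_0(y,t)+\sum_{i=1}^du_if_i(y,t),\qquad\Psi(y(1))\in K.$$
Assume that $\Phi$ and $\Psi$ are $C^2$. Near the optimal trajectory, let the $f_i$ and their $y$-derivatives be bounded, measurable in $t$, and uniformly Lipschitz in $y$.

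The gradient of $u\mapsto\Phi(y(1))$ has components $q(t)\cdot f_i(y(t),t)$, where $q$ is the costate. By Gronwall's inequality, $y$ and $q$ are locally Lipschitz functions of $u\in L^2$, in the uniform norm. The same holds for $\Psi$, so (C1) is satisfied. A running cost in $y$ can be included as another state. Condition (C3) is automatic when the dynamics are linear, $\Phi$ is convex and $\Psi$ is affine.

## 6. Divergence under a pointwise constraint

Let $d=1$. Call two dyadic step-functions $(v,\zeta)$ a *$k$-pair* if $v\in V_k$ and $S_k\zeta=0$. A *pair* is a $k$-pair for some $k$. If $\zeta$ is a pointwise subgradient of a convex integrand at $v$, then $v$ minimizes the integral over $V_k$.

Write $t=(s,t')$, where $s$ lists the first $N$ digits. Since $w_{l2^N+k}(t)=w_k(s)w_l(t')$ for $k<2^N$, the following rule holds.

**(W3)** Suppose that $v(s,\cdot)\in V_{l+1}$ and $S_l\zeta(s,\cdot)=0$ for every $s$. If the coefficients of $w_l$ in these sections form a $k$-pair in $s$, with $k<2^N$, then $(v,\zeta)$ is an $(l2^N+k)$-pair.

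The first construction imitates the Haar matrix mechanism for divergent orthogonal series, used by Olevskii [13].

**LEMMA 7.** *Divide $[0,1)$ into $8^n$ equal cells. There are a function $\rho$, with values in $\{0,\infty,1,\frac12,\frac14,\dots\}$, and a finite list of $k$-pairs $(c,\lambda)$ with $k<8^n$, all constant on cells, with the following properties. Certain cells with $\rho=1$ are called* sources, *and $\chi$ is their indicator. The other cells with $0<\rho<\infty$ are called* sinks.

(i) *Each pair has $c=\rho(\lambda+\chi)$ where $\rho<\infty$, has $\lambda=0$ where $\rho=\infty$, and has $|\lambda|\le1$ everywhere.*

(ii) *On each sink, some pair has $|\lambda|=\frac12$. Some pair has $\lambda=-1$ on all the sources.*

(iii) $\int_{\rm sinks}\rho=n\int\chi$, *and* $\int\chi>0$.

PROOF. For $n=0$, take one source and the $0$-pair $(0,-1)$. To pass to $n+1$, split each cell into eight, and replace each pair by two, labelled $l=1,2$. On a cell which is not a source, use
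$$\begin{aligned}
&\rho\mapsto(\infty,\infty,\tfrac\rho2,\tfrac\rho2,\rho,\infty,0,0);\\
l=1:\quad&c\mapsto\tfrac c2(1,1,1,1,0,0,0,0),&&\lambda\mapsto\lambda(0,0,1,1,0,0,-1,-1);\\
l=2:\quad&c\mapsto c(1,1,0,0,1,1,0,0),&&\lambda\mapsto\lambda(0,0,0,0,1,0,-\tfrac12,-\tfrac12).
\end{aligned}$$
On a source, where $c=\lambda+1$, let the first two new cells be sources, and use
$$\begin{aligned}
&\rho\mapsto(1,1,1,1,\infty,\infty,0,0);\\
l=1:\quad&c\mapsto\tfrac c2(1,1,1,1,0,0,0,0),&&\lambda\mapsto(\tfrac c2-1,\tfrac c2-1,\tfrac c2,\tfrac c2,0,0,-\lambda,-\lambda);\\
l=2:\quad&c\mapsto(1+\tfrac\lambda2,1+\tfrac\lambda2,-\tfrac\lambda2,-\tfrac\lambda2,c,c,0,0),&&\lambda\mapsto\tfrac\lambda2(1,1,-1,-1,0,0,0,0).
\end{aligned}$$
In both tables the sections satisfy the conditions of (W3). Their coefficients of $w_l$ are $(c/4,\lambda/2)$ for $l=1$, and $(c/2,\lambda/4)$ for $l=2$. So the new functions are pairs.

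Properties (i) and (ii) can be read from the tables. For the sinks arising from a source, use $l=2$ and $\lambda=-1$. Finally, the integrals $(\int_{\rm sinks}\rho,\int\chi)=(A,B)$ become $((A+B)/4,B/4)$, which gives (iii). ∎

**LEMMA 8.** *Let $0<\eta,\epsilon<\frac12$. There are a finite union $F$ of dyadic intervals, an integer valued step-function $\phi$ vanishing off $F$, and a finite list of pairs $(v,\zeta)$, such that:*

(i) *$\zeta=v-\phi$ on $F$, while $v=0$ and $|\zeta|\le2/\eta$ off $F$;*

(ii) *$\max|v|\ge\frac14$, the maximum being over the list, on all but a fraction $\epsilon$ of $F$;*

(iii) *$\|\phi\|_2^2\le\epsilon|F|$ and $|F|\ge1-\eta$.*

PROOF. *Step 1: finite weights.* Take Lemma 7 with $n\ge2/\epsilon$. Form $\rho'$ from $\rho$ by replacing $\infty$ by a large power $R$ of 2, and slightly perturbing the values on the sinks.

For a listed $k$-pair, let $Z$ be the space of functions constant on cells and annihilated by $S_k$. Let $\lambda'$ minimize $\int\rho'(\lambda'+\chi)^2$ over $Z$. Then $c':=\rho'(\lambda'+\chi)$ lies in $V_k$.

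By Lemma 7(i), $\lambda$ minimizes $\int_{\rho<\infty}\rho(\lambda+\chi)^2$ over the members of $Z$ which vanish where $\rho=\infty$. This property determines it on $\{\rho>0\}$. Let $R\to\infty$ and let the perturbation tend to zero. Comparison with $\lambda$ shows that $\lambda'$ stays bounded on $\{\rho>0\}$, and that each limit there has the same minimizing property. Hence $\lambda'\to\lambda$ on that set. Using a linear right inverse of the restriction map on $Z$, choose $\lambda'$ so that $\lambda'\to\lambda$ everywhere. Fix $R$ so that $|\lambda'-\lambda|\le\frac14$ for all listed pairs and all sufficiently small perturbations.

*Step 2: a set $F$ of small measure.* Fix an integer $M\ge2R/(\epsilon n\int\chi)$. Let $\theta$ be a sufficiently small power of $\frac12$, and put $q(s):=\theta\min(\rho(s),R)$.

After the digits of the cell $s$, take $M+1$ consecutive long groups of digits. Read them as binary fractions $t_0,\dots,t_M$. Let $e_i$ be the product of the $\varepsilon_j$ in group $i$. Let $Q_i:=\{t_i<q(s)\}$; the groups are to be so long that $Q_i$ has relative measure exactly $q(s)$.

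Define $F$ as $Q_1\cup\dots\cup Q_M$ in each sink, and as $Q_0$ in the other cells. Put
$$\phi:=\sum_{i=1}^M\phi_i,\qquad\phi_i:=\chi1_{Q_0}e_0e_i.$$

Fix $1\le i\le M$, and define $l$ by $w_l(t')=e_0e_i$. In a sink, let $U:=Q_1\cup\dots\cup Q_{i-1}$ have relative measure $u$, and put $\gamma:=1-u+qu\in[1-M\theta,1]$. Apply Step 1 with $\rho'=\rho/\gamma$ on the sinks. Outside the sinks, set
$$v:=w_l(\lambda'+\chi)1_{Q_0}+\sum_{j<i}\phi_j,\qquad\zeta:=w_l\lambda'-\sum_{j>i}\phi_j.$$
In the sinks, set
$$v:=w_l\frac{\lambda'}\gamma(q1_U+1_{Q_i\setminus U}),\qquad\zeta:=w_l\frac{\lambda'}\gamma(q1_U+1_{U^c}).$$
The bracket in this last $v$ has mean $q$ over $t_i$, for all values of the other variables. Hence in every cell the section of $v$ lies in $V_{l+1}$, and that of $\zeta$ has no frequency below $l$. The coefficients of $w_l$ are $(\theta c',\lambda')$. By (W3), $(v,\zeta)$ is a pair.

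In a sink, outside $U\cup Q_i$, now multiply $\zeta$ by the indicator of $(Q_{i+1}\cup\dots\cup Q_M)^c$ divided by $(1-q)^{M-i}$. This alters only frequencies above $l$. Now $\zeta=v-\phi$ on $F$. Off $F$ we have $v=0$ and $|\zeta|\le\frac54(1-M\theta)^{-2}\le2$.

By Lemma 7(ii), $\max|v|\ge\frac14$ on the whole part of $F$ in the sinks. That part has measure at least $\frac12M\theta n\int\chi$. The rest of $F$ has measure at most $\theta R$, and $\|\phi\|_2^2=M\theta\int\chi$. Thus all the assertions hold except $|F|\ge1-\eta$, with the better bound $|\zeta|\le2$ off $F$. Also $\int\phi=0$.

*Step 3: enlarging $F$.* These functions depend on finitely many digits. Take $\nu$ consecutive groups $z_1,\dots,z_\nu$ of that many digits, where $\nu$ is least with $(1-|F|)^\nu\le\eta$. Let $F^*$ be the set where some $z_i\in F$. On $F^*$ put $\phi^*:=\phi(z_i)$ for the first such $i$, and elsewhere put $\phi^*:=0$.

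For each $i$ and each pair $(v,\zeta)$, define $(v^*,\zeta^*)$ as follows.

- If an earlier $z_j$ lies in $F$, take $(\phi^*,0)$.
- Otherwise, if $z_i\in F$, take $(v(z_i),\zeta(z_i))$.
- Otherwise take $(0,\,Y\zeta(z_i)-\phi^*)$, where $Y$ is the indicator that no later $z_j$ lies in $F$, divided by its mean.

When no earlier $z_j$ lies in $F$, the mean of $\zeta^*$ over the later groups is $\zeta(z_i)$, since $\int\phi=0$. So these are pairs, by (W3) with $k=0$. Since $Y\le1/\eta$, assertion (i) holds for $F^*$ and $\phi^*$. The proportions in (ii) and (iii) are preserved, and $|F^*|\ge1-\eta$. ∎

For a positive weight $a$, define $P_l\in w_l+V_l$ by $S_l(aP_l)=0$.

**LEMMA 9.** *For any $\eta,A>0$, there is a weight $a$ depending on finitely many digits, say $m$, with $|\log a|\le\eta$, such that $\max_{l<2^m}|P_l|\ge A$ outside a set of measure $\eta$.*

PROOF. Let $b:=\operatorname{sign}(\varepsilon_0+\dots+\varepsilon_{i-1})$, let $d_j:=(E_{j+1}-E_j)b$, and let $G:=\sum_j\max(-d_j,0)$. Then
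$$\int G=\tfrac12\sum_j\|d_j\|_1\ge\tfrac12\int|\varepsilon_0+\dots+\varepsilon_{i-1}|.$$
Fix $i$ so large that $\eta\int G>\log A$. For the weight $e^{sb}$, (W2) gives $w_lP_l=1-s\sum_jl_jd_j+O(s^2)$ for $l<2^i$. Hence $\log\max_l|P_l|=sG+O(s^2)$, uniformly as $s\downarrow0$.

Let $a$ be the product of $n$ copies of this weight, on consecutive groups of digits, with $s=\eta/n$. By (W3), its polynomials are the products of those of the factors. By the weak law of large numbers, $\log\max_l|P_l|\to\eta\int G$ in measure as $n\to\infty$. ∎

**THEOREM 3.** *For each $\eta_0>0$, there are a measurable weight $a$ with $|a-1|\le\eta_0$, and a function $f\in L^2$, with the following property. The solutions $x_k$ of*
$$\text{Minimize }\int_0^1a(t)(x(t)-f(t))^2dt\ \text{ subject to } x\in V_k,\ \ x(t)\ge0 \tag{10}$$
*converge to $f_+:=\max(f,0)$ in $L^2$, but diverge on a set of measure at least $\frac14$.*

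PROOF. We first find, for each small $\eta$, step-functions $a,f$ such that
$$|\log a|\le\eta,\qquad\|f\|_2\le\eta,\qquad|\{f\ne0\}|\le2\eta,\qquad|\{\max_kx_k\ge1\}|\ge\tfrac13, \tag{11}$$
where the maximum is over finitely many $k$. Choose a large $A$, and $a$ from Lemma 9. Then choose a small $\epsilon$, and $F,\phi$ from Lemma 8. Let $F,\phi$ depend on the first digits $s$, and $a$ on the following digits $t'$. Put $\phi':=\phi(s)\,a(t')\sum_{j<2^m}P_j(t')$, and consider the integrand
$$\tfrac12av^2+(4/\eta)1_{F^c}|v|-\phi'v. \tag{12}$$
For each listed pair $(v,\zeta)$ and each $l<2^m$, put $a_l:=\int aP_l^2\le2$, and define
$$(v',\zeta'):=\begin{cases}\Big(vP_l+\phi\sum_{j<l}P_j,\ \ a\big(\zeta P_l-\phi\sum_{l<j<2^m}P_j\big)\Big),&s\in F,\\[2pt](0,\ a_l\zeta w_l),&s\notin F.\end{cases}$$
The coefficients of $w_l$ are $(v,a_l\zeta)$, so this is a pair by (W3). Moreover $\zeta'$ is a subgradient of (12) at $v'$. Hence $v'$ minimizes the integral of (12) over some $V_k$.

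Where $\phi=0$ we have $v'=vP_l$, and $|\{\phi\ne0\}|\le\epsilon|F|$ because $\phi$ is integer valued. Therefore $\max|v'|\ge A/4$ on a set of measure at least $(1-2\epsilon)(1-\eta)^2\ge\frac23$.

Let $N$ be the number of digits used so far, and put
$$f:=\frac2a\big(-(4/\eta)1_{F^c}+\phi'\varepsilon_N\big).$$
A nonnegative member of $V_{2^N+k}$ has the form $u+v\varepsilon_N$, with $u\in V_{2^N}$, $v\in V_k$ and $u\ge|v|$. In (10) the best choice is $u=|v|$. The integrand then becomes four times (12), plus a term independent of $v$.

Thus $x_{2^N+k}=|v'|+v'\varepsilon_N$, and $\max x_k\ge A/2$ on a set of measure at least $\frac13$. Multiply $f$ by $2/A$. Then (11) holds, provided that $A$ was large enough for $\eta$, and $\epsilon$ small enough for $\eta$ and $m$.

Now start with $a^0=1$ and $f^0=0$. Given step-functions $a^n,f^n$, choose a level $N_n\ge n$ on whose intervals both are constant. Take $a,f$ from (11) with $\eta=\eta_n$. On each such interval where $f^n=0$, multiply $a^n$ by a rescaled copy of $a$, and replace $f^n$ by a rescaled copy of $f$. This defines $a^{n+1},f^{n+1}$.

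By (W1), problem (10) separates over these intervals when $2^{N_n}$ divides $k$. So finitely many of its solutions, all with $k\ge2^{N_n}$, have maximum at least 1 on a set $A_n$ with $|A_n|\ge\frac13|\{f^n=0\}|$.

For fixed $k$, the solution depends continuously on $(a,f)\in L^\infty\times L^2$. Choose the $\eta_n$ successively so small that $\sum\eta_n\le\min(1/200,\eta_0/2)$, and that all later steps change each selected solution by less than $\frac12$ in the uniform norm. Then $(a^n,f^n)$ converges to a limit $(a,f)$ with $|a-1|\le\eta_0$.

Outside a set of measure $1/100$, all the $f^n$ vanish. Hence $|A_n\cap\{f=0\}|\ge\frac14$ for each $n$. The points lying in infinitely many of these sets have measure at least $\frac14$, and at each of them $f=0$ and $\limsup x_k\ge\frac12$. But
$$x_{2^j}=\big(E_j(af)/E_ja\big)_+\to f_+$$
almost everywhere. This proves the divergence.

Finally, $\int a(x-f_+)^2\le\int a[(x-f)^2-(f_+-f)^2]$ for every $x\ge0$. Since $E_jf_+$ is feasible for $k\ge2^j$, it follows that $x_k\to f_+$ in $L^2$. ∎

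REMARK. The constraint in (10) is convex, independent of $t$, and strictly satisfied by $x=1$. Without it, Theorem 1 gives convergence almost everywhere for the same $a$ and $f$.
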